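\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\te}{\widetilde e}
\newcommand{\bI}{\overline I}

\begin{document}
\title{A Mirror Condition and Five Optimal Decay Rates for the Galerkin Approximation of a Locally Damped Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
{\bf Abstract.}
We ask where the damping in $u_{tt}-u_{xx}-(1+x^2)u_{yy}+\chi_I(x)u_t=0$ must be placed to stabilize the spectral Galerkin approximation uniformly. The equation is posed on $(-1,1)\times(0,\pi)$ with Dirichlet conditions, $I$ is a nonempty finite union of open intervals, and the approximation retains the eigenfunctions of the Laplacian with eigenvalue at most $h^{-2}$. We prove that uniform exponential stability holds if and only if $\bI$ contains both endpoints $\pm1$ and $\bI\cup(-\bI)=[-1,1]$. For every other $I$ we find the optimal uniform decay rate for data bounded in the graph norm. It is $t^{-3/2}$, $t^{-1}$, $t^{-3/4}$ or $(\log t)^{-1}$, according to the position of $I$. When $\bI$ contains $0$ and neither endpoint, we also treat other truncations of the same basis. In that case, keeping $M$ modes in $x$ and $N$ modes in $y$, with $M\to\infty$, is uniformly exponentially stable exactly when $N^2=O(M)$. The main tools are a Wiener--Hopf factorization at the truncation frequency and multiplier identities that couple a quasimode to its mirror image.
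\end{minipage}
\end{center}

\section{Introduction}

Let $\Omega=(-1,1)\times(0,\pi)$ and $\mathbb Lu=-u_{xx}-(1+x^2)u_{yy}$. This paper concerns the discretization of
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}+\mathbb Lu+\chi_I(x)u_t=0&\text{in }(0,\infty)\times\Omega,\\[2pt]
u=0&\text{on }(0,\infty)\times\partial\Omega,
\end{array}\right.
\end{equation}
where $I\subset(-1,1)$ is a nonempty finite union of open intervals. The damping thus acts on finitely many vertical strips. Following Liu, Lu and Zhang \cite{LLZ}, we project \eqref{sys} onto
\[
\mathbb V_h=\operatorname{span}\Big\{\sin\frac{m\pi(x+1)}2\,\sin ny\ :\ m,n\ge1,\ \Big(\frac{m\pi}2\Big)^2+n^2\le h^{-2}\Big\}.
\]
Let $\mathbb A_h$ be the resulting generator on $\mathbb V_h\times\mathbb V_h$ with the energy norm. Its trajectories obey
\[
\frac{d}{dt}\,\frac12\int_\Omega\big(|u_t|^2+|u_x|^2+(1+x^2)|u_y|^2\big)\,dx\,dy=-\int_{I\times(0,\pi)}|u_t|^2\,dx\,dy .
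\]
We measure the decay that is uniform in $h$ by
\[
d(t)=\sup_{h}\big\|e^{t\mathbb A_h}\mathbb A_h^{-1}\big\| .
\]

For continuous wave equations, the placement of the damping is governed by the rays of geometric optics (\cite{BLR}). For \eqref{sys} with a single strip, it is shown in \cite{LLZ} that the decay is exponential if $0\in\bI$ and logarithmic otherwise. That paper also proves that the Galerkin semigroups converge, and that they are not uniformly exponentially stable when the strip stays away from $x=\pm1$. It gives no uniform decay rate, and leaves open whether the uniform decay is polynomial or logarithmic.

For finite differences and finite elements, the loss of uniform observability and stability is caused by numerical waves with small group velocity (\cite{IZ,Zua05}; see \cite{BMZ} for variable coefficients). Uniform exponential or polynomial decay is usually recovered by adding numerical viscosity (\cite{ANVW,RTT,TZ}). Without a remedy the loss can be severe. For a large class of one-dimensional schemes, Ayd\i n \cite{Ayd} proved that the observability constant is either bounded, for large enough times, or exponentially large on uniform meshes. Li and Wang \cite{LW} obtained almost exponential lower bounds for discontinuous Galerkin schemes. These results do not determine $d(t)$.

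In this paper we ask where the damping has to be located for the unmodified scheme to be uniformly stable. The answer involves the \emph{mirror condition}
\begin{equation}\label{mirror}
\bI\cup(-\bI)=[-1,1].
\end{equation}
Note that \eqref{mirror} forces $\bI$ to contain $0$ and at least one of the endpoints $\pm1$. We prove the following classification, with matching upper and lower bounds.

\begin{center}
\begin{tabular}{lll}
\toprule
Location of the damping&Order of $d(t)$&Theorem\\
\midrule
\eqref{mirror} holds and $\bI$ contains both endpoints&exponential&\ref{th-mirror}\\
\eqref{mirror} holds and $\bI$ contains only one endpoint&$t^{-3/2}$&\ref{th-mirror}\\
\eqref{mirror} fails and $\bI$ contains $0$ and an endpoint&$t^{-1}$&\ref{th-one}\\
$\bI$ contains $0$ and no endpoint&$t^{-3/4}$&\ref{th-34}\\
$\bI$ does not contain $0$&$(\log t)^{-1}$&\ref{th-log}\\
\bottomrule
\end{tabular}
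\end{center}

The continuous system is exponentially stable in each of the first four cases, so the distinction between them is created by the discretization. Uniform exponential stability requires damping on more than half of $\Omega$, and any larger fraction is enough if it is well placed. The last two rows settle the problem left open in \cite{LLZ}.

We also show that the loss of stability depends on the shape of the truncation as well as on the basis. If $\bI$ contains $0$ and no endpoint, the block with $M$ modes in $x$ and frequency $n$ in $y$ has a resolvent of maximal size $1+\min(M^2,n^2/M)$ on the imaginary axis, up to constants. For such $I$, a parabolic truncation of the same sine basis is therefore uniformly exponentially stable.

The proofs rest on an analysis of the sine coefficients near the truncation frequency. These solve a Wiener--Hopf equation with symbol $x^2-\sigma$, up to small errors. We factorize the symbol after dividing out its zeros, as in the spectral theory of self-adjoint Toeplitz operators and matrices (\cite{BGM,DIK,Ros}). It follows that the last retained coefficients are visible on every open set. The same coefficients form the boundary term of a Rellich identity, which is reminiscent of the Pohozaev identity for the fractional Laplacian in \cite{RS}. Together these facts give the rate $t^{-3/4}$. Two further identities, bilinear in a quasimode and its reflection, lead to \eqref{mirror}.

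Section~2 collects the frequency-domain criteria, and Section~3 contains the estimates at the truncation frequency. Sections~4--7 prove the classification. Section~8 treats other truncations.

From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(-1,1)$ for functions of $x$, and $\|\cdot\|_I$ is the norm of $L^2(I)$. Integrals without limits are over $(-1,1)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. When we argue along a sequence we omit its index. Estimates then hold for large indices, with constants that may depend on the sequence. All other constants depend only on $I$ and on fixed cut-off functions.

\section{Preliminaries}

Put $s=\pi(x+1)/2$, $k_m=m\pi/2$ and $\te_m(x)=\sin ms$. For $u\in L^2(-1,1)$ and $m\in\mathbb Z$ we write $u_m=\langle u,\te_m\rangle$, so that $u_{-m}=-u_m$. Let $P$ be the orthogonal projection onto $E_M=\operatorname{span}\{\te_1,\dots,\te_M\}$, and set
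\[
H=-\partial_x^2+n^2x^2,\quad D(H)=H^2(-1,1)\cap H^1_0(-1,1),\qquad H_M=PH|_{E_M},\qquad B=P\chi_I|_{E_M}.
\]
For $M'\in\{M-1,M\}$, let $\cE_{M'}\subset E_M$ be the span of the $\te_m$ with $m\equiv M'\pmod 2$. These two spaces consist of the even and the odd functions of $E_M$, in some order, and both are invariant under $H_M$.

Separating variables, we see that $\mathbb A_h$ is an orthogonal sum of blocks
\[
A_{M,n}=\begin{pmatrix}0&1\\-(H_M+n^2)&-B\end{pmatrix}
\]
on $E_M\times E_M$, with $\|(u,v)\|^2=\langle(H_M+n^2)u,u\rangle+\|v\|^2$. Every pair $(M,n)$ occurs, namely for $h^{-2}=k_M^2+n^2$. Hence
\[
d(t)=\sup_{M,n\ge1}\|e^{tA_{M,n}}A_{M,n}^{-1}\| .
\]
To bound $d(t)$ from above we apply the following criteria to the orthogonal sum of all blocks.

\begin{lemma}\label{lem-bt}
Let $A$ generate a contraction semigroup on a Hilbert space, with $i\mathbb R\subset\rho(A)$.
\begin{enumerate}
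\item[\rm(i)] {\rm(\cite{Huang,Pruss})} The semigroup is exponentially stable if and only if $(i\omega-A)^{-1}$ is bounded uniformly in $\omega\in\mathbb R$.
\item[\rm(ii)] {\rm(\cite{BT})} For $\alpha>0$, $\|e^{tA}A^{-1}\|=O(t^{-\alpha})$ if and only if $\|(i\omega-A)^{-1}\|=O(|\omega|^{1/\alpha})$ as $|\omega|\to\infty$.
\item[\rm(iii)] {\rm(\cite{BD})} If $\|(i\omega-A)^{-1}\|\le Ce^{C|\omega|}$, then $\|e^{tA}A^{-1}\|=O(1/\log t)$.
\end{enumerate}
\end{lemma}

For $\omega\ge1$ and $u\in E_M$ we shall always write
\begin{equation}\label{not}
\lambda=\omega^2-n^2,\qquad f=(H_M-\lambda)u,\qquad r=(1-P)(x^2u),\qquad \varepsilon=\|u\|_I+\omega^{-1}\|f\| .
\end{equation}
Then
\begin{equation}\label{eq}
(H-\lambda)u=f+n^2r .
\end{equation}
The next lemma is a form of the non-uniform Hautus test; compare \cite[Section 3]{CPSST}. We prove it because the constants must be independent of $M$ and $n$.

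\begin{lemma}\label{lem-hautus}
The resolvents $(i\omega-A_{M,n})^{-1}$ are uniformly bounded for $|\omega|\le1$. For $\omega\ge1$ and $0<\kappa\le1$ the following hold.
\begin{enumerate}
\item[\rm(i)] If $\varepsilon\ge\kappa$ for every real unit vector $u\in E_M$, then $\|(\pm i\omega-A_{M,n})^{-1}\|\le C\kappa^{-2}$.
\item[\rm(ii)] Let $\Lambda=H_M-\lambda+i\omega B$. Suppose that $y,y_1,y_2\in E_M$ satisfy
\[
\Lambda y=\omega(By_1+y_2),\qquad \|y\|\ge1,\quad \|y_1\|_I\le\kappa,\quad \|y_2\|\le\kappa^2 .
\]
Then $\|(i\omega-A_{M,n})^{-1}\|\ge\kappa^{-2}/4$, and $d(t)\ge1/(10\omega)$ for $0\le t\le\kappa^{-2}/8$. This applies in particular if $H_Mq=\lambda q$, $\|q\|=1$ and $\|q\|_I\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
By conjugation we may take $\omega\ge0$. Let $U=(u,v)$ and $F=(i\omega-A_{M,n})U$. Dissipativity gives $\|v\|_I^2\le\|F\|\|U\|$. Put
\[
\Gamma=\|F\|+\|v\|_I,\qquad S=(H_M+n^2)^{1/2}\ge\sqrt3,\qquad v_\pm=v\pm iSu .
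\]
Then $\|(\omega\mp S)v_\pm\|\le2\Gamma$. If $\omega\le1$, it follows that $\|U\|\lesssim\Gamma$, hence $\|U\|\lesssim\|F\|$.

If $\omega\ge1$, let $w$ be the spectral projection of $v_+$ onto $\{|S-\omega|\le1\}$. Then $\|v_-\|+\|v_+-w\|\lesssim\Gamma$. Since $2v=v_++v_-$, we get $\|w\|_I+\omega^{-1}\|(S^2-\omega^2)w\|\lesssim\Gamma$. The hypothesis of (i), applied to the real and imaginary parts of $w$, gives $\|U\|\lesssim\kappa^{-1}\Gamma$. Young's inequality proves (i).

For (ii), we may assume that $\|y\|=1$. The operator $\Lambda$ is invertible, because a trigonometric polynomial that vanishes on $I$ is zero. Solve $\Lambda^*w=y$. Then $\omega\|w\|_I^2\le\|w\|$, and with $X=\omega\kappa^2\|w\|$,
\[
1=\langle\Lambda y,w\rangle\le\omega\kappa\|w\|_I+\omega\kappa^2\|w\|\le\sqrt X+X .
\]
So $X\ge1/4$. Since $(i\omega-A_{M,n})^{-1}(0,g)=(\Lambda^{-1}g,i\omega\Lambda^{-1}g)$, the resolvent bound follows. Now take a unit vector $Z$ with $\|(i\omega-A_{M,n})Z\|\le4\kappa^2$. Then $\|A_{M,n}Z\|\le5\omega$, and Duhamel's formula gives $\|e^{tA_{M,n}}Z\|\ge1-4\kappa^2t$. This proves the bound on $d(t)$.
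\end{proof}

We use one result on the continuous system. If $0\in\bI$, then $I$ contains an interval with endpoint $0$. Theorem~3.1 and Lemma~2.3 of \cite{LLZ}, applied to $v(x)\sin ny$, therefore give the following estimate.

\begin{lemma}[\cite{LLZ}]\label{lem-cont}
If $0\in\bI$, then $\|v\|\le C\big(\|v\|_I+\omega^{-1}\|(H-\lambda)v\|\big)$ for all $n\ge1$, $\omega\ge1$ and $v\in D(H)$.
\end{lemma}

We next record some elementary inequalities. A real unit vector $u\in E_M$ satisfies
\begin{gather}
\|u\|_\infty^2\le M,\qquad \int|x|(1-|x|)u^2\gtrsim\frac1M,\qquad \|u'\|_I^2\lesssim M^2\|u\|_I,\label{nik}\\
\|\zeta u'\|\lesssim M\|\zeta u\|+1\qquad\text{for }\zeta=\sin\tfrac{\pi x}2,\ \cos\tfrac{\pi x}2,\ \sin\pi x.\label{bern}
\end{gather}
The first bound is Cauchy--Schwarz, and it implies the second. The third follows from $\|u'\|_I^2\lesssim\|u\|_I(\|u''\|_I+\|u\|_I)$. Inequality \eqref{bern} holds because $\zeta u$ is a sine or cosine polynomial in $s$ of degree at most $M+2$.

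Extend $x^2$ to $\mathbb R$ as $V(x)=\operatorname{dist}(x,2\mathbb Z)^2$. Fix $\beta\in C_c^\infty(\mathbb R)$, and let $\beta_T$ act on $4$-periodic functions of $x$ by multiplying the coefficient of $e^{ims}$ by $\beta((m-m_0)/T)$. Then, with norms over a period and uniformly in $m_0\in\mathbb R$,
\begin{equation}\label{comm}
\|[V,\beta_T]v\|\lesssim T^{-1}\|V^{1/2}v\|+T^{-2}\|v\| .
\end{equation}
Indeed, $\beta_T$ is a convolution on $\mathbb R$ whose kernel has $j$-th absolute moment $O(T^{-j})$, and $|V(x)-V(x')|\le2V(x')^{1/2}|x-x'|+|x-x'|^2$. Below, $\beta$ always denotes an even function in $C_c^\infty(-\frac12,\frac12)$ with $0\le\beta\le1$ and $\beta=1$ on $[-\frac14,\frac14]$.

\begin{lemma}\label{lem-uniq}
Consider a sequence of functions $u\in E_M$, with $M$ varying, such that $\|u\|_I\to0$ and $|u_{M-j}|\le(1+j)^3$ for all $j\ge0$. Then $u_{M-j}\to0$ for each fixed $j$.
\end{lemma}

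\begin{proof}
We have $-2ie^{iMs}u=\sum_{j=0}^{2M}u_{M-j}e^{ijs}$. Every subsequence has a further subsequence on which these sums converge as periodic distributions in $s$. The limit has no negative frequencies and vanishes on an arc. Its convolutions with narrow mollifiers are Hardy space functions vanishing on an arc, so they are zero. Hence the limit is zero.
\end{proof}

\section{Estimates at the truncation frequency}

The natural scales of the block $(M,n)$ are
\begin{equation}\label{scales}
L=\min\Big(M,\frac n{\sqrt M}\Big),\qquad Q_0=\frac{n^2M}{L^2}=\max\Big(\frac{n^2}M,M^2\Big).
\end{equation}
They satisfy $L\le n^{2/3}$, $M/n^2\le L^{-2}$ and $Q_0\ge n^{4/3}$. We call a sequence $(M,n,\lambda,u)$, with $u\in E_M$ real, \emph{admissible} if
\[
L\to\infty,\qquad\|u\|\le1,\qquad\|f\|\lesssim M+n,\qquad\lambda\le k_M^2+n^2+O(M+n).
\]
For such a sequence $(M+n)/n^2=o(1/L)$. We measure the coefficients near the truncation by
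\[
\cN=\sup_{j\ge0}\ (1+j)^{-3}\big(|u_{M-j}|+|r_{M+1+j}|\big).
\]
After passing to a subsequence, either $\cN=o(1/L)$ or $\cN\gtrsim1/L$. The main result of this section describes the second case.

\begin{theorem}\label{th-edge}
Along an admissible sequence with $\cN\gtrsim1/L$, we have
\begin{equation}\label{edge1}
\cN\lesssim|u_M|+|u_{M-1}|,\qquad\cN\lesssim\|u\|_I,
\end{equation}
and there are numbers $\gamma\asymp1$ such that
\begin{equation}\label{edge2}
r_{M+2}=\gamma u_M+o(\cN),\qquad r_{M+1}=\gamma u_{M-1}+o(\cN).
\end{equation}
\end{theorem}

Identify $(-1,1)$ with the unit circle through $z=e^{-2is}=-e^{-i\pi x}$. For functions of $z$, a subscript $j$ denotes the coefficient of $z^j$. Let $\Pi_+$ and $\Pi_-$ be the projections onto the powers $j\ge0$ and $j<0$.

\begin{lemma}\label{lem-wh}
There are outer functions $\Theta=\Theta_\sigma$, $-1\le\sigma\le1$, which are uniformly bounded, form a compact subset of $L^2$, and satisfy $\Theta_\sigma(0)\asymp1$ and $|\Theta_0|\asymp1$, with the following property. Let $b$ be a polynomial in $z$, and put $g=\Pi_+((x^2-\sigma)b)$ and $\varrho=\Pi_-(x^2b)$. Then
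\begin{equation}\label{wh}
\overline\Theta\,(x^2-\sigma)b=\frac{b_0}{2\Theta(0)}z^{-1}+\Pi_+(\overline\Theta g),\qquad
\varrho_{-1}=\frac{b_0}{2\Theta(0)^2}-\frac{(\overline\Theta g)_{-1}}{\Theta(0)} .
\end{equation}
Moreover, for $j\ge0$ and uniformly in $\sigma$,
\begin{align}
|b_j|+|\varrho_{-1-j}|&\le C(1+j)^2\big(|b_0|+\|g\|\big),\label{wh2}\\
|b_j|+|\varrho_{-1-j}|&\le C_j\Big(|b_0|+\max_{|l|\le j+1}|(\overline\Theta g)_l|\Big).\label{wh3}
\end{align}
\end{lemma}

\begin{proof}
Let $p=\cos(\pi\sqrt\sigma)-\cos\pi x=\cos(\pi\sqrt\sigma)+(z+z^{-1})/2$. With $\varsigma(t)=t^{-1}\sin(\pi t/2)$,
\[
w_\sigma(x):=\frac p{x^2-\sigma}=2\,\varsigma(x+\sqrt\sigma)\,\varsigma(x-\sqrt\sigma).
\]
If $\sigma\le0$, then $w_\sigma=2|\varsigma(x+\sqrt\sigma)|^2\asymp1$. If $\sigma\ge0$, one of $|x\pm\sqrt\sigma|$ is at most $1$ and the other is at most $1+|x|$. In both cases $1-|x|\lesssim w_\sigma\lesssim1$.

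Let $\Theta$ be the outer function with $|\Theta|^2=w_\sigma$ and $\Theta(0)>0$. Then $\Theta(0)\asymp1$, $\Theta$ is uniformly bounded, and $1/\Theta$ is uniformly bounded in the Hardy space of exponent one. By dominated convergence, $\log w_\sigma$ depends continuously on $\sigma$ in $L^2$. So do $\log\Theta_\sigma$ and, since the exponential is Lipschitz on left half-planes, $\Theta_\sigma$. This gives compactness.

The function $\overline\Theta(g+\varrho)=\overline\Theta(x^2-\sigma)b=pb/\Theta$ contains only powers $j\ge-1$, and its coefficient of $z^{-1}$ is $b_0/(2\Theta(0))$. On the other hand, $\overline\Theta\varrho$ contains only negative powers. This proves the first identity in \eqref{wh}, and gives
\begin{equation}\label{wh4}
zp\,b=\Theta\Big(\frac{b_0}{2\Theta(0)}+z\Pi_+(\overline\Theta g)\Big),\qquad
\varrho=\overline\Theta^{\,-1}\Big(\frac{b_0}{2\Theta(0)}z^{-1}-\Pi_-(\overline\Theta g)\Big).
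\end{equation}
Since $zp$ is a quadratic polynomial with constant term $1/2$, comparing coefficients in \eqref{wh4} gives the second identity in \eqref{wh} and the bound \eqref{wh3}.

Both brackets in \eqref{wh4} have norm $O(|b_0|+\|g\|)$. As $1/\Theta$ has bounded coefficients, \eqref{wh2} follows for $\varrho$. For $b_j$, choose $t\in[1-\frac1{j+2},1]$ at distance at least $\frac1{6(j+2)}$ from the moduli of both roots of $zp$. Then $|zp|\gtrsim(1+j)^{-2}$ on $|z|=t$, and $t^j\gtrsim1$. Cauchy's formula on that circle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-edge}]
{\bf Step 1.} Let $\sigma=\min\{1,(\lambda-k_M^2)/n^2\}$. For $M'\in\{M-1,M\}$, let $u^{(M')}$ be the component of $u$ in $\cE_{M'}$, and put
\begin{equation}\label{adef}
a=2ie^{-iM's}u^{(M')}=\sum_{j=0}^{M'}u_{M'-2j}z^j,\qquad\text{so that}\qquad x^2a=\sum_{j\in\mathbb Z}(x^2u)_{M'-2j}z^j .
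\end{equation}
Let $b=\sum_j\beta(j/L)a_jz^j$, and define $g$ and $\varrho$ as in Lemma \ref{lem-wh}. Then
\begin{equation}\label{cut}
((x^2-\sigma)b)_j=\beta(j/L)\,((x^2-\sigma)u)_{M'-2j}+\eta_j,
\end{equation}
where $\|\eta\|_{\ell^2}\lesssim1/L$ by \eqref{comm}. The coefficient of $z^l$ in $x^2$ is $2/(\pi l)^2$ for $l\ne0$. Hence, for fixed $j$,
\[
|\eta_j|\lesssim\sum_{l\ge L/4}l^{-2}|a_l|\lesssim L^{-3/2}.
\]
For $0\le j\le L/2$ and $m=M'-2j$ we have $|m|\le M$, and \eqref{eq} gives
\[
n^2\big|((x^2-\sigma)u)_m\big|=\big|f_m+(\lambda-n^2\sigma-k_m^2)u_m\big|\lesssim|f_m|+\big(n+M(1+j)\big)|u_m| .
\]
Since $ML/n^2\le1/L$ and $(M+n)/n^2=o(1/L)$, we conclude that
\begin{equation}\label{weak}
Lg\ \text{ is bounded in $L^2$ and tends weakly to }0.
\end{equation}
Also by \eqref{cut}, $\varrho_{-j}-r_{M'+2j}$ is $O(1/L)$ uniformly for $1\le j\le L/4$, and is $o(1/L)$ for fixed $j$.

{\bf Step 2.} Put $\nu_j=|u_{M-j}|+|r_{M+1+j}|$. For $j\ge L/4$ we have trivially $\nu_j\le2\lesssim j/L$.

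Suppose that $\sigma<-1$ on a subsequence. The operator $\mathsf T=\Pi_+x^2\Pi_+$ is nonnegative, and $b=(\mathsf T-\sigma)^{-1}g$. These inverses form a relatively compact set in operator norm. By \eqref{weak}, $Lb$ and $L\varrho$ are bounded and tend weakly to zero. Thus $\nu_j\lesssim(1+j)/L$ for all $j$, and $\nu_j=o(1/L)$ for fixed $j$. This gives $\cN=o(1/L)$, contrary to the hypothesis.

So $\sigma\in[-1,1]$ for large indices. By \eqref{wh2} and $1/L\lesssim\cN$, we have $\nu_j\lesssim(1+j)^2\cN$ for all $j$. The supremum defining $\cN$ is therefore attained at a bounded index $j$. By \eqref{weak} and the compactness of $\{\Theta_\sigma\}$, we have $(\overline\Theta g)_l=o(1/L)$ for each fixed $l$. Now \eqref{wh3} gives $\cN\lesssim|u_M|+|u_{M-1}|+o(\cN)$, which is the first part of \eqref{edge1}. The second identity in \eqref{wh} gives \eqref{edge2} with $\gamma=1/(2\Theta_\sigma(0)^2)$.

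Finally, if $\|u\|_I=o(\cN)$ on a subsequence, Lemma \ref{lem-uniq} applied to $u/\cN$ contradicts the first part of \eqref{edge1}.
\end{proof}

We now turn to multipliers. For real $v\in D(H)$ and smooth real $\phi$, integration by parts gives
\begin{equation}\label{rellich}
\langle(H-\lambda)v,\,2\phi v'+\phi'v\rangle=\int\Big(2\phi'v'^2-2n^2x\phi v^2-\frac12\phi'''v^2\Big)-\big[\phi v'^2\big]_{-1}^1 .
\end{equation}
For $\phi=-\sin\pi x=\sin2s$ one computes
\[
2\phi\te_m'+\phi'\te_m=\frac\pi2\big((m+1)\te_{m+2}-(m-1)\te_{m-2}\big).
\]
By \eqref{eq}, every real $u\in E_M$ with $\|u\|\le1$ thus satisfies
\begin{equation}\label{flux}
\frac\pi2n^2\Phi=2n^2\int x\sin(\pi x)u^2-2\pi\int\cos(\pi x)u'^2+O\big(1+\|f\|+\|f\|\,\|\sin(\pi x)u'\|\big),
\end{equation}
where
\[
\Phi=(M+1)r_{M+2}u_M+Mr_{M+1}u_{M-1}.
\]

Next let $\chi,\phi\in C^\infty[-1,1]$ be fixed and real, with $\chi$ constant near each endpoint and $\phi=x\mp1$ near $\pm1$. The cosine coefficients of $\chi$ and $\phi'$ and the sine coefficients of $\phi$, in the variable $s$, decrease rapidly. So for $1\le l\le M<m$, the numbers $\langle\chi\te_l,\te_m\rangle$ and $M^{-1}\langle2\phi\te_l'+\phi'\te_l,\te_m\rangle$ are $O((m-l)^{-20})$. By the definition of $\cN$,
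\begin{equation}\label{leak}
|(\chi u)_{M+j}|\lesssim j^{-10}\cN\ \ (j\ge1),\qquad|\langle r,\chi u\rangle|\lesssim\cN^2,\qquad|\langle r,2\phi u'+\phi'u\rangle|\lesssim M\cN^2 .
\end{equation}

\begin{lemma}\label{lem-tail}
Consider an admissible sequence, and put $W=\int x^2(1-x^2)u^2$.
\begin{enumerate}
\item[\rm(i)] If $\cN\gtrsim1/L$, then $\Phi\asymp M\cN^2\lesssim M^2/n^2+W$. In every case, $\cN^2\lesssim L^{-2}+W/M$.
\item[\rm(ii)] Let $\chi$ be as above and $c>0$. Suppose that $n^2x^2-\lambda\ge cn^2$ on $\operatorname{supp}\chi$, or that $\lambda-k_M^2-n^2x^2\ge cn^2$ on $\operatorname{supp}\chi$. Then $\|\chi u\|\lesssim\cN+1/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\cN\gtrsim1/L$, Theorem \ref{th-edge} gives $\Phi\asymp M\cN^2$. The error in \eqref{flux} is $O(M^2)$ when $M\ge n$. When $M\le n$ it is $O(n+nMW^{1/2})$, by \eqref{bern}. Hence $n^2M\cN^2\lesssim M^2+n^2W+n$. The last term can be absorbed, since $n=o(Q_0)$ and $Q_0\lesssim n^2M\cN^2$. The general bound follows from $M/n^2\le L^{-2}$.

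(ii) By \eqref{eq} and \eqref{leak},
\[
\|(\chi u)'\|^2+\int(n^2x^2-\lambda)\chi^2u^2=\|\chi'u\|^2+\langle f+n^2r,\chi^2u\rangle=O\big(1+\|f\|\|\chi u\|+n^2\cN^2\big).
\]
The first bound in \eqref{leak} also gives $0\le\|(\chi u)'\|^2\le k_M^2\|\chi u\|^2+CM\cN^2$, and $M\le n^2$. Under either hypothesis we obtain $\|\chi u\|\lesssim\cN+1/n+\|f\|/n^2\lesssim\cN+1/L$.
\end{proof}

\section{Optimal rate $t^{-3/4}$ when $0\in\bI$ and $\pm1\notin\bI$}

The upper bounds in this section require only $0\in\bI$, and they will be used again in Sections~5 and~6.

\begin{theorem}\label{th-34}
Assume that $0\in\bI$. There are $c,C>0$ such that, for all $M,n\ge1$,
\begin{equation}\label{block}
\|(i\omega-A_{M,n})^{-1}\|\le
\begin{cases}C(1+L^2),&\omega\in\mathbb R,\\ C,&|\omega|\le c(M+n).\end{cases}
\end{equation}
Consequently $d(t)\lesssim(1+t)^{-3/4}$. If moreover $\bI\subset(-1,1)$, then $d(t)\asymp(1+t)^{-3/4}$.
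\end{theorem}

Call a sequence $(M,n,\omega,u)$ \emph{critical} if $\omega\ge1$, $u\in E_M$ is real, $\|u\|=1$ and $\varepsilon\to0$. Set
\[
Q=\|u'\|^2+n^2\int|x|(1-|x|)u^2 .
\]
The next three lemmas describe critical sequences.

\begin{lemma}\label{lem-crit}
If $0\in\bI$, every critical sequence is admissible and satisfies
\begin{equation}\label{crit}
\|u'\|+n\|xu\|\gtrsim M,\qquad\omega\asymp M+n,\qquad\|r\|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Pairing $f$ with $u$ gives
\begin{equation}\label{energy}
\omega^2-n^2=\lambda=\|u'\|^2+n^2\|xu\|^2+o(\omega),
\end{equation}
so $n+\|u'\|\lesssim\omega\lesssim M+n$. Let $v=\sum_{m\ge1}\beta(m/M)u_m\te_m$. This multiplier annihilates $r$. Hence \eqref{eq} and \eqref{comm} give
\begin{equation}\label{low}
\|u-v\|\lesssim\frac{\|u'\|}M,\qquad\|(H-\lambda)v\|\lesssim\|f\|+\frac{n^2}M\|xu\|+\frac{n^2}{M^2}.
\end{equation}
Since $1=-2\langle xu,u'\rangle$, we also have
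\begin{equation}\label{heis}
n\le\|u'\|^2+n^2\|xu\|^2 .
\end{equation}
Suppose that $\|u'\|+n\|xu\|=o(M)$ on a subsequence. Then $n=o(M^2)$, and \eqref{low} gives $\|u-v\|\to0$ and $\|(H-\lambda)v\|=o(\omega)$. This contradicts Lemma \ref{lem-cont}. The first two assertions of \eqref{crit} follow.

By Lemma \ref{lem-uniq}, $u_{M-j}\to0$ for each $j$. In particular $M\to\infty$. Since $|\langle x^2\te_l,\te_m\rangle|\le(m-l)^{-2}$ for $m>l\ge1$,
\[
\|r\|\lesssim\sum_{0\le j<M}(1+j)^{-3/2}|u_{M-j}|\to0 .
\]
If $n^2\lesssim M$ on a subsequence, then $\|(H-\lambda)u\|=o(\omega)$ by \eqref{eq}, which again contradicts Lemma \ref{lem-cont}. Thus $L\to\infty$, and \eqref{energy} shows that the sequence is admissible.
\end{proof}

\begin{lemma}\label{lem-Q}
If $0\in\bI$, every critical sequence satisfies $Q\gtrsim Q_0$.
\end{lemma}

\begin{proof}
Suppose that $Q=o(Q_0)$ on a subsequence. By \eqref{nik}, $Q\gtrsim n^2/M$. So $Q_0=M^2$, $L^2=n^2/M$ and $\|u'\|=o(M)$. Apply \eqref{rellich} with $\phi=x$ to the function $v$ in \eqref{low}. The boundary term has a favourable sign, and we get
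\[
n^2\|xv\|^2\le\|v'\|^2+C\Big(\omega+\frac{n^2}M\Big)\|v'\|=o(M^2+n^2).
\]
As $\|u-v\|\to0$, it follows that $n\|xu\|=o(M+n)$. But $n\|xu\|\gtrsim M$ by \eqref{crit}. Hence $M=o(n)$, and $\lambda=o(n^2)$ by \eqref{energy}.

Lemma \ref{lem-tail}(i) gives $\cN^2\lesssim L^{-2}+Q/(n^2M)\lesssim L^{-2}$. Choose $\chi$ with $\chi=0$ for $|x|\le\frac14$ and $\chi=1$ for $|x|\ge\frac12$. By Lemma \ref{lem-tail}(ii),
\[
n^2\|xu\|^2\lesssim Q+n^2\|\chi u\|^2\lesssim Q+M=o(M^2).
\]
This contradicts \eqref{crit}.
\end{proof}

\begin{lemma}\label{lem-main}
If $0\in\bI$, every critical sequence satisfies
\begin{gather}
Q\lesssim\|u'\|_I^2+n^2\int_I|x|u^2+n^2M\cN^2+\|f\|\|u'\|+1,\label{raw}\\
Q\lesssim\omega^2\varepsilon^2+n^2M\cN^2,\qquad\cN+\frac1L\lesssim\varepsilon.\label{main}
\end{gather}
\end{lemma}

\begin{proof}
Let $J\subset I$ be an interval with endpoint $0$ and $\overline J\subset(-1,1)$. Choose a smooth $\phi$ equal to $x+1$ to the left of $J$ and to $x-1$ to the right of $J$. Outside $J$ we have $\phi'=1$ and $-x\phi=|x|(1-|x|)$. So \eqref{rellich}, \eqref{eq} and \eqref{leak} give \eqref{raw}.

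By \eqref{nik} and Lemma \ref{lem-Q}, $\|u'\|_I^2+1=o(Q)$. Also $\|f\|\|u'\|\le\omega\varepsilon Q^{1/2}$. This proves the first inequality in \eqref{main}.

Suppose that $\varepsilon=o(1/L)$ on a subsequence. Then $\cN=o(1/L)$ by Theorem \ref{th-edge}. Since $\omega^2\lesssim n^2M$, we obtain $Q=o(n^2M/L^2)=o(Q_0)$, contrary to Lemma \ref{lem-Q}. Hence $1/L\lesssim\varepsilon$. Finally, Theorem \ref{th-edge} gives $\cN\lesssim\|u\|_I+1/L\lesssim\varepsilon$.
\end{proof}

The lower bound comes from the top of the discrete spectrum.

\begin{lemma}\label{lem-top}
Let $L\to\infty$ and $M'\in\{M-1,M\}$. Let $\lambda$ be the largest eigenvalue of $H_M$ on $\cE_{M'}$, with real unit eigenvector $q$. Then
\begin{equation}\label{top}
0\le k_M^2+n^2-\lambda\lesssim n^2/L .
\end{equation}
If $\bI\subset(-1,1)$, then $\|q\|_I\lesssim1/L$.
\end{lemma}

\begin{proof}
For real $v\in E_M$,
\begin{equation}\label{form}
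\langle(k_M^2+n^2-H_M)v,v\rangle=\sum_{m=1}^M(k_M^2-k_m^2)v_m^2+n^2\int(1-x^2)v^2 .
\end{equation}
Take $T=\lfloor L/4\rfloor$ and $v=\sum_{j=0}^T\sin(\pi j/T)\,\te_{M'-2j}$. The sum in \eqref{form} is $O(ML)\|v\|^2$, and $ML\le n^2/L$. The cosine coefficients of $v\sin s$ are half the differences of consecutive coefficients of $v$, so $\|v\sin s\|\lesssim\|v\|/T$. Since $1-x^2\lesssim\sin s$, this proves \eqref{top}.

Now \eqref{form} gives $\int(1-x^2)q^2\lesssim1/L$. By Lemma \ref{lem-tail}(i), $\cN^2\lesssim L^{-2}+(ML)^{-1}\lesssim L^{-2}$ for $u=q$. If $\bI\subset(-1,1)$, apply Lemma \ref{lem-tail}(ii) with $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-34}]
There is $c>0$ such that every real unit vector $u\in E_M$ satisfies $\varepsilon\ge c/(1+L)$ for all $\omega\ge1$, and $\varepsilon\ge c$ for $1\le\omega\le c(M+n)$. Otherwise we would obtain a critical sequence that violates \eqref{main} or \eqref{crit}. Lemma \ref{lem-hautus} now gives \eqref{block}. Since $L^2\le n^{4/3}$, all resolvents are $O((1+|\omega|)^{4/3})$, and Lemma \ref{lem-bt}(ii) gives $d(t)\lesssim(1+t)^{-3/4}$.

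Let $\bI\subset(-1,1)$, and take $M=\lfloor n^{2/3}\rfloor$, so that $L=M$. Lemmas \ref{lem-top} and \ref{lem-hautus}(ii) give $d(t)\gtrsim1/n$ for $t\le cn^{4/3}$ and all large $n$. Choosing $n\asymp t^{3/4}$ completes the proof.
\end{proof}

\section{Exponential stability and the rate $t^{-3/2}$ when $\bI\cup(-\bI)=[-1,1]$}

\begin{theorem}\label{th-mirror}
Assume the mirror condition \eqref{mirror}.
\begin{enumerate}
\item[\rm(i)] If $\bI$ contains both $-1$ and $1$, then $\sup_h\|e^{t\mathbb A_h}\|\le Ce^{-ct}$ for some $c,C>0$.
\item[\rm(ii)] If $\bI$ contains exactly one of them, then $d(t)\asymp(1+t)^{-3/2}$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first shows that, under the mirror condition, the truncation term can be removed from \eqref{main}.

\begin{lemma}\label{lem-mirror}
Under \eqref{mirror}, every critical sequence satisfies $Q\lesssim\omega^2\varepsilon^2$. In particular $\varepsilon\gtrsim\omega^{-1/3}$.
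\end{lemma}

\begin{proof}
Suppose that $\omega^2\varepsilon^2=o(Q)$ on a subsequence. By \eqref{main} and Lemma \ref{lem-Q},
\begin{equation}\label{QN}
M^2\le Q_0\lesssim Q\lesssim n^2M\cN^2 .
\end{equation}
Thus $\cN\gtrsim1/L$, and Theorem \ref{th-edge} applies. Let $\check u(x)=u(-x)$. For almost every $x$, one of $\pm x$ lies in $I$. Since $\|u'\|_I=o(M)$ by \eqref{nik}, it follows that
\begin{equation}\label{bil}
\int|u'\check u'|=o(M^2),\qquad\int|u'\check u|=o(M),\qquad n^2\int x\sin(\pi x)|u\check u|\lesssim n\varepsilon Q^{1/2}=o(Q).
\end{equation}

Apply \eqref{flux} to the even and odd parts of $u$, and subtract. The integrands $u^2$ and $u'^2$ are then replaced by $u\check u$ and $u'\check u'$. The error is $O(1+\omega\varepsilon Q^{1/2})=o(Q)$. By \eqref{bil},
\begin{equation}\label{bil1}
n^2\big|(M+1)r_{M+2}u_M-Mr_{M+1}u_{M-1}\big|=o(Q).
\end{equation}

Next let $\psi=\sin(\pi x/2)=-\cos s$, so that $\psi\te_m=-\frac12(\te_{m+1}+\te_{m-1})$. Since $\psi$ is odd, while $u\check u$ and $u'\check u'$ are even,
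\[
\langle(H-\lambda)u,\psi\check u\rangle=\int\psi'u'\check u .
\]
Moreover $|\langle r,\psi\check u\rangle|=\frac12|r_{M+1}u_M|$. Hence \eqref{eq} and \eqref{bil} give
\begin{equation}\label{bil2}
n^2M|r_{M+1}u_M|\lesssim M\omega\varepsilon+o(M^2)=o(Q).
\end{equation}
Inserting \eqref{edge2} and \eqref{QN} into \eqref{bil1} and \eqref{bil2}, we find
\[
u_M^2-u_{M-1}^2=o(\cN^2),\qquad u_Mu_{M-1}=o(\cN^2).
\]
Therefore $|u_M|+|u_{M-1}|=o(\cN)$, which contradicts \eqref{edge1}. The last assertion follows from $Q\gtrsim Q_0\ge\max(M^2,n^{4/3})\gtrsim\omega^{4/3}$.
\end{proof}

The second lemma excludes concentration at $x=0$. It does not use \eqref{mirror}, and it allows the damping to lie on only one side of $0$.

\begin{lemma}\label{lem-bottom}
If $0\in\bI$, every critical sequence satisfies $\lambda\gtrsim n^2$.
\end{lemma}

\begin{proof}
Suppose that $\lambda\le o(n^2)$ on a subsequence. Then $\omega\asymp n$ and $\|f\|=o(n)$. Define $\mu>0$ by $n^2\mu^2=\|u'\|^2+n^2\|xu\|^2$. By \eqref{energy}, \eqref{heis}, \eqref{crit} and \eqref{nik},
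\begin{equation}\label{mu}
\mu\to0,\quad n\mu^2\ge1,\quad|\lambda|\lesssim n^2\mu^2,\quad\frac1\mu\lesssim M\lesssim n\mu,\quad\frac M{L^2}\lesssim\frac1M+\mu^2\lesssim\mu .
\end{equation}

{\bf Step 1.} We have $M\cN^2=o(\mu)$. On a subsequence with $\cN=o(1/L)$ this follows from \eqref{mu}. On a subsequence with $\cN\gtrsim1/L$, Lemma \ref{lem-tail}(i) gives $M\cN^2\lesssim\mu^2$. Since $\|u'\|\le n\mu$ and $\int_I|x|u^2\le\mu\varepsilon$, every term on the right of \eqref{raw} is $o(n^2\mu)$. Consequently
\begin{equation}\label{first}
\int|x|u^2\le\frac Q{n^2}+\mu^2=o(\mu).
\end{equation}

{\bf Step 2.} We show that $\|xu\|=o(\mu)$. Choose a real $\vartheta\in C_c^\infty(-\frac12,3)$ with $\vartheta=1$ on $[\frac12,2]$ and $\vartheta(t)+\vartheta(-t)=1$ on $[-1,1]$. With $a$ as in \eqref{adef}, put
\[
b=\sum_j\vartheta\Big(\frac{M'-2j}M\Big)a_jz^j .
\]
Then $b_0=u_{M'}$ and $u^{(M')}=\operatorname{Im}(e^{iM's}b)$. By \eqref{eq} and \eqref{mu},
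\[
\|P(x^2u)\|\le n^{-2}\big(\|f\|+|\lambda|+k_M^2\big)\lesssim\mu^2 .
\]
Since $\|xa\|\le2\|xu\|\le2\mu$, the commutator in \eqref{comm} is $O(\mu/M+M^{-2})=O(\mu^2)$. In the notation of Lemma \ref{lem-wh} with $\sigma=0$, we thus have $\|g\|\lesssim\mu^2$ and $\varrho_{-1}=r_{M'+2}+O(\mu^2)$. By \eqref{wh},
\begin{equation}\label{wh0}
\overline\Theta x^2b=\frac{u_{M'}}{2\Theta(0)}z^{-1}+G,\quad\|G\|\lesssim\mu^2,\qquad r_{M'+2}=\frac{u_{M'}}{2\Theta(0)^2}+O(\mu^2).
\end{equation}
Taking the $L^2(-\mu,\mu)$ norm in the first identity gives $u_{M'}^2\lesssim\mu^3$. Divide that identity by $x\overline\Theta$, and recall that $|\Theta|\asymp1$. For $R\ge1$ we obtain
\[
\int_{R\mu<|x|<1}x^2|b|^2\lesssim\frac{\mu^3}{R\mu}+\frac{\mu^4}{(R\mu)^2}\lesssim\frac{\mu^2}R,
\]
with a constant independent of $R$. Adding the two parities, $\|xu\|^2\le R\mu\int|x|u^2+C\mu^2/R$. Since $R$ is arbitrary, \eqref{first} gives $\|xu\|=o(\mu)$.

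{\bf Step 3.} It follows that $\|u'\|^2=(1+o(1))n^2\mu^2$. By \eqref{bern} and \eqref{mu}, both $\|\sin(\pi x/2)u'\|$ and $\|\sin(\pi x)u'\|$ are $O(M\mu)=O(n\mu^2)$. Writing $\cos\pi x=1-2\sin^2(\pi x/2)$ in \eqref{flux}, we obtain
\begin{equation}\label{neg}
\Phi=-(4+o(1))\mu^2 .
\end{equation}
The last relation in \eqref{wh0} gives $\Phi\ge-CM\mu^4$. Hence $M\mu^2\gtrsim1$, and $M/L^2\lesssim\mu^2$ by \eqref{mu}. As $|\Phi|\lesssim M\cN^2$, relation \eqref{neg} now implies $\cN\gtrsim1/L$. Then $\Phi>0$ by Lemma \ref{lem-tail}(i), which contradicts \eqref{neg}.
\end{proof}

The third lemma produces two nearly degenerate eigenvectors. Their sum and difference concentrate at opposite endpoints.

\begin{lemma}\label{lem-pair}
Let $M=\lfloor n^{2/3}\rfloor$ with $n$ large, and let $\psi=\sin(\pi x/2)$. There are real unit eigenvectors $q\in\cE_{M-1}$ and $q_*\in\cE_M$ of $H_M$, with eigenvalues $\lambda\asymp n^2$ and $\lambda_*$, such that
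\[
|\lambda-\lambda_*|\lesssim M,\qquad\int(1-x^2)q^2\lesssim M^{-1},\qquad\|q_*-\psi q\|\lesssim M^{-1/2}.
\]
\end{lemma}

\begin{proof}
Here $L=M$ and $n^2\asymp M^3$. Take $q$ and $\lambda$ from Lemma \ref{lem-top} with $M'=M-1$. Let $u\in E_M$ be real, with $\|u\|\le1$ and $\|(H_M-\lambda)u\|\le n$. By \eqref{top}, \eqref{form} and Lemma \ref{lem-tail}(i),
\begin{equation}\label{near}
\int(1-x^2)u^2\lesssim M^{-1},\qquad\cN\lesssim M^{-1}.
\end{equation}
These bounds hold along every sequence of such vectors, so they are uniform for large $n$.

{\bf Step 1.} There is $c>0$ such that, for large $n$, the restriction of $H_M$ to $\cE_M$ has at most one eigenvalue in $[\lambda-cn,\lambda+cn]$, counted with multiplicity. If not, combining two eigenvectors gives a sequence of real unit vectors $u\in\cE_M$ with $u_M=0$ and $\|f\|=o(n)$. Since $u_{M-1}=0$ by parity, $\Phi=0$. By \eqref{bern} and \eqref{near},
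\[
\|\sin(\pi x)u'\|\le2\|\cos(\pi x/2)u'\|\lesssim M^{1/2}.
\]
As $\cos\pi x\le2\cos^2(\pi x/2)$, identity \eqref{flux} yields
\[
n^2\int x\sin(\pi x)u^2\lesssim M+o(nM^{1/2})=o(n^2/M).
\]
But \eqref{near} shows that the mass of $u$ on $|x|\le\frac12$ tends to zero. Together with $\|u\|_\infty^2\le M$, this gives $\int x\sin(\pi x)u^2\gtrsim1/M$, a contradiction.

{\bf Step 2.} By \eqref{near} and homogeneity, $|u_M|\lesssim M^{-1}(\|u\|+n^{-1}\|(H_M-\lambda)u\|)$ for all real $u\in\cE_M$. By duality there are real $w_1,w_2\in\cE_M$ with
\[
\te_M=w_1+(H_M-\lambda)w_2,\qquad\|w_1\|\lesssim M^{-1},\quad\|w_2\|\lesssim(nM)^{-1}.
\]
Let $\tau=\frac12n^2(x^2q)_{M+1}$. Then $|\tau|\lesssim M^2$, by \eqref{near} with $u=q$. We have $\psi q\in\cE_M$, and \eqref{eq} gives
\[
(H_M-\lambda)(\psi q)=-\tau\te_M-P(2\psi'q'+\psi''q).
\]
Therefore $w=\psi q+\tau w_2$ satisfies
\[
\|w-\psi q\|\lesssim M/n\asymp M^{-1/2},\qquad\|(H_M-\lambda)w\|\lesssim M .
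\]
Also $\|\psi q\|=1+O(1/M)$ by \eqref{near}. So $H_M$ has an eigenvalue $\lambda_*=\lambda+O(M)$ on $\cE_M$. By Step 1, the component of $w$ orthogonal to its eigenvector $q_*$ is $O(M/n)$. Choosing the sign of $q_*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-mirror}]
(i) Suppose that a critical sequence exists. Lemmas \ref{lem-Q} and \ref{lem-mirror} give $M^2\lesssim Q=o(\omega^2)$. So $\omega\asymp n$, $\|u'\|=o(n)$ and $\int|x|(1-|x|)u^2\to0$. Since $I$ contains one-sided neighbourhoods of both endpoints and $\|u\|_I\to0$, we get $\|xu\|\to0$. Then $\lambda=o(n^2)$ by \eqref{energy}, contrary to Lemma \ref{lem-bottom}. Thus $\varepsilon$ has a positive lower bound on real unit vectors, and Lemmas \ref{lem-hautus} and \ref{lem-bt}(i) apply.

(ii) By Lemma \ref{lem-mirror}, no sequence of real unit vectors has $\omega^{1/3}\varepsilon\to0$. The resolvents are therefore $O((1+|\omega|)^{2/3})$, and $d(t)\lesssim(1+t)^{-3/2}$.

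For the lower bound we may assume, by reflection, that $1\in\bI$ and $-1\notin\bI$. Take $q$ and $q_*$ from Lemma \ref{lem-pair}, and put $q_\pm=q\pm q_*$. We have $(1-\psi)^2\lesssim1-x^2$ on $I$, and $(1+\psi)^2\lesssim1-x^2$ on $(-1,1)\setminus I$. Hence
\[
\|q_-\|_I+\|(1-B)q_+\|\lesssim M^{-1/2}.
\]
Let $\bar\lambda=(\lambda+\lambda_*)/2$, $\omega=(n^2+\bar\lambda)^{1/2}\asymp n$ and $\theta=(\lambda-\lambda_*)/(2\omega)=O(M^{-1/2})$. Then $(H_M-\bar\lambda)q_\pm=\omega\theta q_\mp$. The vector $y=q_-+i\theta q_+$ has norm at least $1$ and satisfies
\[
(H_M-\bar\lambda+i\omega B)y=\omega\big(iBq_-+\theta(1-B)q_++i\theta^2q_-\big).
\]
Lemma \ref{lem-hautus}(ii) applies with $\kappa=CM^{-1/2}$. So $d(t)\gtrsim1/n$ for $t\le cn^{2/3}$, and we choose $n\asymp t^{3/2}$.
\end{proof}

\section{Optimal rate $t^{-1}$ when the mirror condition fails}

\begin{theorem}\label{th-one}
Assume that $\bI$ contains $0$ and at least one of $\pm1$, and that \eqref{mirror} fails. Then $d(t)\asymp(1+t)^{-1}$.
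\end{theorem}

\begin{proof}
{\bf Step 1.} We may assume that $1\in\bI$. For the upper bound it suffices to exclude a critical sequence with $\omega\varepsilon^2\to0$. For such a sequence, \eqref{main} gives $M/n^2\le L^{-2}\lesssim\varepsilon^2=o(1/n)$. So $M=o(n)$ and $\omega\asymp n$. Using \eqref{main} again, $Q\lesssim n^2M\varepsilon^2=o(n^2)$. Together with \eqref{eq} and \eqref{crit}, this gives
\[
\int|x|(1-|x|)u^2\to0,\qquad\|(x^2-\lambda/n^2)u\|\le\|r\|+\frac{\|f\|+k_M^2}{n^2}\to0 .
\]
Every limit point of $\lambda/n^2$ is therefore $0$ or $1$, and Lemma \ref{lem-bottom} excludes $0$. Lemma \ref{lem-tail}(ii) and \eqref{main} now give $\|\chi u\|\lesssim\varepsilon$ for each $\chi\in C_c^\infty(-1,1)$. As $I$ contains an interval ending at $1$, we obtain $\|u\|_{L^2(0,1)}\lesssim\varepsilon$.

The sequence is thus critical for the damping set $(0,1)$, which satisfies \eqref{mirror}. Lemma \ref{lem-mirror} gives $\varepsilon\gtrsim\omega^{-1/3}$, a contradiction. Hence the resolvents are $O(1+|\omega|)$, and $d(t)\lesssim(1+t)^{-1}$.

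{\bf Step 2.} Since \eqref{mirror} fails, there are $x_0\in(0,1)$ and $\delta>0$ such that $|x^2-x_0^2|\ge4\delta$ on $\bI$. Let $M=\lfloor\theta n\rfloor$, with $\theta>0$ fixed so small that $k_M^2\le\delta n^2$. Then $L\asymp n^{1/2}$. Because $P\to1$ strongly, there are unit vectors $v\in E_M$ with $\|(x^2-x_0^2)v\|\to0$. So $H_M$ has an eigenvalue $\lambda$ with
\[
|\lambda-n^2x_0^2|\le(\delta+o(1))n^2 .
\]
Let $q$ be a corresponding real unit eigenvector. Lemma \ref{lem-tail}(i) gives $\cN\lesssim n^{-1/2}$. Choose cut-offs $\chi_\pm$, constant near the endpoints and supported in $\{\pm(x^2-x_0^2)\ge3\delta\}$, with $\chi_++\chi_-=1$ on $I$. Lemma \ref{lem-tail}(ii) applies to each of them and yields $\|q\|_I\lesssim n^{-1/2}$. By Lemma \ref{lem-hautus}(ii), $d(t)\gtrsim1/n$ for $t\le cn$. This proves the lower bound.
\end{proof}

\begin{remark}
Step 2 shows that weakly damped spurious modes are not confined to the endpoints. They occur near every pair $\pm x_0$ that $\bI$ misses. The following picture, which is not used in the proofs, explains why one point of each pair is enough. When $M$ is small compared with $n$, a ray reaches the truncation frequency before it has moved far in $x$. There it is scattered between $x_0$ and $-x_0$, the two points at which $1+x^2$ has the same value. This exchange becomes slow as $x_0\to1$, so the two endpoints need separate damping.
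\end{remark}

\section{Optimal logarithmic rate when $0\notin\bI$}

\begin{theorem}\label{th-log}
For every $I$ we have $d(t)\lesssim1/\log(2+t)$. If $0\notin\bI$, then $d(t)\asymp1/\log(2+t)$.
\end{theorem}

Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $H$, and $\lambda_1^M\le\dots\le\lambda_M^M$ those of $H_M$. By the min--max principle, $\lambda_j^M\ge\lambda_j$. An eigenfunction of $H$ may have exponentially small mass on $I$, so we must bound its discretization error relative to that mass.

\begin{lemma}\label{lem-res}
There is $K\ge1$ with the following property. If $n\le\omega$, $M\ge K\omega$ and $\lambda_j\le2\omega^2$, then $\lambda_j^M$ is simple and at distance at least $1/4$ from the other eigenvalues of $H_M$. Its unit eigenvector $q_j$ satisfies $\|q_j\|_I\ge e^{-C\omega}$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $\varphi$ be a real unit eigenfunction of $H$ for $\lambda_j$. It is even or odd, and the parity alternates with $j$. The even function $\mathcal V=\varphi'^2+(\lambda_j-n^2x^2)\varphi^2$ satisfies $\mathcal V'=-2n^2x\varphi^2$. Hence
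\[
\varphi'(1)^2\le\mathcal V\le\mathcal V(0).
\]
By \eqref{rellich} with $\phi=x$, we have $\|\varphi'\|^2\ge n^2\|x\varphi\|^2$. So $\int\mathcal V=2\|\varphi'\|^2\ge\lambda_j$, and $\mathcal V(0)\ge\lambda_j/2$. Thus $\varphi(0)^2\ge1/2$ if $\varphi$ is even, and $\varphi'(0)^2\ge\lambda_j/2$ if it is odd. Green's formula on $(0,1)$ for two consecutive eigenfunctions now gives $\lambda_{j+1}-\lambda_j\ge\sqrt{\lambda_j}$. Since $\lambda_1>1$, this implies
\begin{equation}\label{gap}
\lambda_{j+1}-\lambda_j\ge\tfrac12\sqrt{\lambda_{j+1}}\qquad(j\ge1).
\end{equation}
Take $\zeta\in C_c^\infty(I)$ with $\zeta\ge0$ and $\int\zeta=1$. Then
\begin{equation}\label{trace}
\varphi'(1)^2\le\int\zeta\mathcal V=\int\Big(2\zeta(\lambda_j-n^2x^2)+\frac12\zeta''\Big)\varphi^2\lesssim\lambda_j\|\varphi\|_I^2 .
\end{equation}

{\bf Step 2.} The function $\varphi$ is entire. Gronwall's inequality along segments starting at $\pm1$ gives
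\begin{equation}\label{gron}
|\varphi(\xi)|\le|\varphi'(1)|\,|\xi\mp1|\,e^{C\omega|\xi\mp1|},\qquad|\operatorname{Re}\xi|,\ |\operatorname{Im}\xi|\le1 .
\end{equation}
Since $\|\varphi\|=1$, \eqref{trace} and \eqref{gron} imply $\|\varphi\|_I\ge e^{-C\omega}$.

In $\int(1-x^2)\varphi\,e^{\pm ik_mx}dx$, move the contour to the other three sides of the rectangle with vertices $-1$, $1$, $1\pm i$, $-1\pm i$. For $K$ large and $m>M$, \eqref{gron} yields
\[
\big|((1-x^2)\varphi)_m\big|\lesssim|\varphi'(1)|\Big(\int_0^1t^2e^{-mt}dt+e^{-m}\Big)\lesssim m^{-3}|\varphi'(1)| .
\]
The eigenvalue equation reads $(k_m^2+n^2-\lambda_j)\varphi_m=n^2((1-x^2)\varphi)_m$. Therefore $\|(1-P)\varphi\|\lesssim n^2M^{-9/2}|\varphi'(1)|$. Also $(H_M-\lambda_j)P\varphi=-n^2Px^2(1-P)\varphi$. By \eqref{trace}, with $C$ independent of $K$,
\begin{equation}\label{resid}
\|(1-P)\varphi\|\le CK^{-4}\|\varphi\|_I,\qquad\|(H_M-\lambda_j)P\varphi\|\le CK^{-4}\sqrt{\lambda_j}\,\|\varphi\|_I .
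\end{equation}

{\bf Step 3.} By \eqref{gap}, the intervals $\{|t-\lambda_l|\le\sqrt{\lambda_l}/8\}$, $l\le j$, are disjoint. For $K$ large, \eqref{resid} shows that each contains an eigenvalue of $H_M$. Hence $\lambda_l^M\le\lambda_l+\sqrt{\lambda_l}/8$ for $l\le j$. Together with $\lambda_l^M\ge\lambda_l$ and \eqref{gap}, this gives $|\lambda_l^M-\lambda_j|\ge\frac38\sqrt{\lambda_j}$ for $l\ne j$. The asserted separation follows. Using \eqref{resid} once more,
\[
\|\varphi-\langle\varphi,q_j\rangle q_j\|\le CK^{-4}\|\varphi\|_I\le\tfrac12\|\varphi\|_I
\]
for $K$ large. Thus $\|q_j\|_I\ge\frac12\|\varphi\|_I$, and the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-log}]
By Lemmas \ref{lem-hautus} and \ref{lem-bt}(iii), the upper bound follows once $\varepsilon\ge e^{-C\omega}$ for all real unit vectors $u\in E_M$. We may assume that $\|f\|\le1/16$. Since $H_M\ge\pi^2/4$, this forces $\lambda>0$, so $n\le\omega$.

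The Tur\'an--Nazarov inequality \cite{Naz} gives $\|u\|\le e^{CM}\|u\|_I$ for all $u\in E_M$. This settles the case $M\le K\omega$. If $M\ge K\omega$, choose $j$ with $|\lambda_j^M-\lambda|\le\|f\|$. Then $\lambda_j\le2\omega^2$, and Lemma \ref{lem-res} gives $\|u-\langle u,q_j\rangle q_j\|\le8\|f\|\le\frac12$. Hence
\[
\tfrac12e^{-C\omega}\le\tfrac12\|q_j\|_I\le\|u\|_I+8\|f\|\le8\omega\varepsilon .
\]

For the lower bound we use Gaussian quasimodes, as in \cite[Lemma 4.3]{LLZ}. Let $0\notin\bI$, and take $\chi\in C_c^\infty((-1,1)\setminus\bI)$ equal to $1$ near $0$. The normalization $v$ of $\chi e^{-nx^2/2}$ satisfies $\|(H-n)v\|\le e^{-3cn}$ for some $c>0$ and all large $n$. For fixed $n$, $Pv\to v$ in $D(H)$ as $M\to\infty$. So for $M$ large, Lemma \ref{lem-hautus}(ii) applies with $\lambda=n$, $y=Pv/\|Pv\|$, $y_1=iy$ and $\kappa=e^{-cn}$. Thus $d(t)\gtrsim1/n$ for $t\le e^{2cn}/8$, and we choose $n\asymp\log t$.
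\end{proof}

Theorems \ref{th-34}, \ref{th-mirror}, \ref{th-one} and \ref{th-log} cover every damping set considered here. In particular they give the following criterion.

\begin{theorem}
Let $I\subset(-1,1)$ be a nonempty finite union of open intervals. The family $\{e^{t\mathbb A_h}\}_h$ is uniformly exponentially stable if and only if $\{-1,1\}\subset\bI$ and $\bI\cup(-\bI)=[-1,1]$.
\end{theorem}

\begin{remark}
Under these conditions $I\cap(-I)$ has positive measure, so $|I|>1$. The sets $(-1,-1+\delta)\cup(0,1)$ show that the bound is sharp. A single strip gives uniform exponential stability only if it is the whole rectangle.
\end{remark}

\section{Other Galerkin truncations}

Consider any family of truncations of the sine basis that retains, for each $n$, an initial segment of the modes $\te_m$. Its generators are again orthogonal sums of blocks $A_{M,n}$. Let $\mathcal T$ be the set of pairs $(M,n)$ that occur in the family.

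\begin{theorem}
Assume that $0\in\bI\subset(-1,1)$. Then, for all $M,n\ge1$,
\[
\sup_{\omega\in\mathbb R}\|(i\omega-A_{M,n})^{-1}\|\asymp1+\min\Big(M^2,\frac{n^2}M\Big).
\]
\begin{enumerate}
\item[\rm(i)] The family is uniformly exponentially stable if and only if $\min(M^2,n^2/M)$ is bounded on $\mathcal T$.
\item[\rm(ii)] For $\alpha>0$, we have $\sup_{\mathcal T}\|e^{tA_{M,n}}A_{M,n}^{-1}\|=O(t^{-\alpha})$ if and only if $(M+n)^{-1/\alpha}\min(M^2,n^2/M)$ is bounded on $\mathcal T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda$ be the largest eigenvalue of $H_M$, with a real unit eigenvector $q$ of definite parity. Lemma \ref{lem-top} holds along every sequence with $L\to\infty$, so $\|q\|_I\le C/(1+L)$ for all $M$ and $n$. By Lemma \ref{lem-hautus}(ii),
\[
\|(i\omega-A_{M,n})^{-1}\|\gtrsim1+L^2\qquad\text{at }\omega=(n^2+\lambda)^{1/2}\asymp M+n .
\]
Combine this with \eqref{block}, and apply Lemma \ref{lem-bt} to the orthogonal sum of the blocks in $\mathcal T$.
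\end{proof}

\begin{remark}
Let $0\in\bI\subset(-1,1)$. The rectangular truncations $m\le M$, $n\le N$, with $M\to\infty$, are uniformly exponentially stable if and only if $N^2=O(M)$. If $M=\lceil N^\nu\rceil$ with $1\le\nu<2$, the best uniform polynomial order is $\alpha=\nu/(2-\nu)$. Thus the square truncation decays like $t^{-1}$, while the circular truncation $\mathbb V_h$ attains the worst possible order $3/4$.
\end{remark}

\begin{remark}
The mirror condition reflects the fact that the level sets of $1+x^2$ are the pairs $\{x,-x\}$. For a general coefficient one may expect a condition requiring the damping to meet every level set. We have not proved this. Our argument uses parity, and it relies on the symbol having at most two zeros.
\end{remark}

\end{document}
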